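# Short Proofs of the Eigenvalue Bounds and Convergence of Stochastic Damped L-BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VARCHEN algorithm of Lotfi, Bonniot de Ruisselet, Orban and Lodi rests on a theorem that gives computable bounds on the extreme eigenvalues of a damped L-BFGS matrix. We prove that theorem by reading one triangle inequality in both directions. A trace computation then yields constants at least as tight as theirs. We also give self-contained proofs of their almost sure convergence and complexity theorems, under weaker hypotheses and without martingale convergence or excursion arguments.

## 1 Introduction and Related Work

The problem of interest is to minimize a smooth, possibly nonconvex function $f(x)=\mathbb E_\xi[F(x,\xi)]$ over $\mathbb R^n$, with finite sums as a special case. Lotfi et al. (2020) address it with VARCHEN, a variant of the stochastic damped L-BFGS method of Wang et al. (2017). Their main theorem encloses the spectrum of the inverse Hessian approximation $H_k$ in a computable positive interval. They then obtain convergence and complexity by citing Wang et al.

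Their proof of the main theorem separates collinear from independent curvature pairs, finds the eigenspaces of one update, and estimates each root of a characteristic polynomial. Other analyses of L-BFGS combine a trace with a determinant (Liu and Nocedal, 1989; Mokhtari and Ribeiro, 2015). The shortest argument we know is that of Gower et al. (2016, Lemma 1), Mannel et al. (2024, Lemma 4.1) and Zhao (2026, Proposition 6.1). It has three ingredients: preservation of positive definiteness, the Sherman–Morrison–Woodbury formula for the inverse of the update, and a norm estimate for the update itself. Its upper constant is larger than that of Lotfi et al. We keep the norm estimate and replace the other two ingredients with one line.

We start from the identity commonly used to show that BFGS preserves positive definiteness (Nocedal and Wright, 2006, Section 6.1). We do not claim the idea of extracting a lower bound from it. Chang et al. (2016, Appendix A) also propagate a bound on the smallest eigenvalue directly, although theirs needs an upper bound as input and decays geometrically with the memory. Our lower bound has the same value as the one obtained by inversion.

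Almost sure convergence of the gradient under bounded variance is due to Bertsekas and Tsitsiklis (2000). The simpler proofs of Orabona (2020) and Li and Milzarek (2022) control the noise by martingale convergence and then rule out repeated excursions of the gradient norm. We instead sum the upward increments of a function of that norm. Bottou (1998) and Bottou et al. (2018) do so for its square, at the price of extra derivatives of $f$. Tao (1997) uses a cube for a similar purpose in a deterministic setting. Our function is cubic near zero and quadratic at infinity, and it requires no extra smoothness.

### Our contributions:

- **A shorter proof of the main theorem:** it uses only the triangle and Cauchy–Schwarz inequalities. We compute no eigenvector, determinant or inverse of the update, and positive definiteness needs no separate proof.
- **No loss in the constants:** the precise upper bound of Lotfi et al. follows from the lower bound by taking a trace.
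- **A direct convergence proof:** it treats the variance-reduced gradient explicitly. It needs neither their restriction on the step size constant nor their bound on the second moment of the stochastic gradient.

**Notation.** Norms are Euclidean. For symmetric matrices, $\preceq$ is the positive semidefinite order, and $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$ are the extreme eigenvalues. We write $\mathbb E_k$ for expectation conditional on the batches $\xi_0,\dots,\xi_{k-1}$.

## 2 Formulation of the method

Let $g(x,\xi_k)$ be the gradient estimate at $x$ computed from batch $\xi_k$, and set
$$s_k=x_{k+1}-x_k,\qquad y_k=g(x_{k+1},\xi_k)-g(x_k,\xi_k).$$
The BFGS update of a symmetric matrix $H$ by a pair $(s,y)$ with $s^\top y>0$ is
$$H^+=VHV^\top+\rho ss^\top,\qquad V=I-\rho sy^\top,\qquad \rho=1/s^\top y. \tag{1}$$

Damping, which goes back to Powell (1978), makes the inner product positive. Fix $\eta\in(0,1)$. Given a positive definite initial matrix $H^0_{k+1}$ with inverse $B^0_{k+1}$, let
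$$\hat y_k=\theta_ky_k+(1-\theta_k)B^0_{k+1}s_k,\qquad
\theta_k=\begin{cases}1&\text{if } s_k^\top y_k\ge\eta\, s_k^\top B^0_{k+1}s_k,\\[4pt]
\dfrac{(1-\eta)\,s_k^\top B^0_{k+1}s_k}{s_k^\top B^0_{k+1}s_k-s_k^\top y_k}&\text{otherwise.}\end{cases}$$
Substitution shows that
$$0<\theta_k\le1,\qquad s_k^\top\hat y_k\ge\eta\, s_k^\top B^0_{k+1}s_k. \tag{2}$$
With memory $p$, the matrix $H_{k+1}$ results from updating $H^0_{k+1}$ by at most $p$ stored pairs $(s_i,\hat y_i)$. A pair with $s_i=0$ defines no update and is not stored.

VARCHEN starts from a fixed $x_0$ and $H_0=I$, and iterates
$$x_{k+1}=x_k-\alpha_kH_k\tilde g_k,\qquad \tilde g_k=g(x_k,\xi_k)-g(\tilde x_k,\xi_k)+\nabla f(\tilde x_k), \tag{3}$$
where $\tilde x_k$ is the first iterate of the current epoch. Its initial matrices are clipped so that
$$\underline h\,I\preceq H_k^0\preceq\overline h\,I \tag{4}$$
for fixed parameters $0<\underline h<\overline h$, which Lotfi et al. call $\lambda_{\min}$ and $\lambda_{\max}$. It discards old pairs when a test indicates ill-conditioning. The form of that test is irrelevant here. We use only that $H_k$ is determined by $\xi_0,\dots,\xi_{k-1}$.

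## 3 Controlling the norm of the Hessian approximation

We number the assumptions as Lotfi et al. do. The first is not needed until Section 4.

**Assumption 1.** The function $f$ is differentiable and bounded below, and $\nabla f$ is $L$-Lipschitz.

We first treat a single update. All proofs are in Appendix A.

**Lemma 1.** *Let $s^\top y>0$, $\rho\|s\|^2\le a$ and $\rho\|y\|^2\le b$. If $\lambda I\preceq H\preceq\Lambda I$ with $\lambda>0$, then the update (1) satisfies*
$$\frac{\lambda}{1+b\lambda}\,I\ \preceq\ H^+\ \preceq\ \Big(a+(1+\sqrt{ab})^2\Lambda\Big)I.$$

The next assumption supplies $a$ and $b$ for the damped pairs.

**Assumption 2.** For every $\xi$, the map $g(\cdot,\xi)$ is $L_g$-Lipschitz.

For each stored pair, define
$$L_i=L_g+\frac1{\lambda_{\min}(H^0_{i+1})},\qquad a_i=\frac{\lambda_{\max}(H^0_{i+1})}{\eta},\qquad b_i=a_iL_i^2 .$$
As in Lotfi et al. (2020, Appendix A), these numbers involve the initial matrix with which the pair was damped. We can now state their main theorem.

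**Theorem 2.** *Suppose that Assumption 2 holds, and that $H_{k+1}$ results from a positive definite $H^0_{k+1}$ by $p$ damped updates. Start from $\lambda=\lambda_{\min}(H^0_{k+1})$ and $\Lambda=\lambda_{\max}(H^0_{k+1})$. For each pair, in the order in which the pairs are applied, set*
$$\lambda\leftarrow\frac{\lambda}{1+b_i\lambda},\qquad \Lambda\leftarrow a_i+\big(1+\sqrt{a_ib_i}\big)^2\Lambda. \tag{5}$$
*The final values $\lambda_{k+1}$ and $\Lambda_{k+1}$ satisfy*
$$0<\lambda_{k+1}\le\lambda_{\min}(H_{k+1})\le\lambda_{\max}(H_{k+1})\le\Lambda_{k+1}.$$

The original statement asks only for easily computable constants, but its proof provides specific ones. In our notation, they come from the recursion
$$(\lambda,\Lambda)\leftarrow\left(\min\Big\{\frac1{L_i},\frac{\lambda}{1+b_i\lambda}\Big\},\ \ a_i+\max\Big\{0,\ a_ib_i\Lambda-\frac{\lambda}{1+b_i\Lambda}\Big\}\right). \tag{6}$$
For a single update, Lotfi et al. have the sharper version with $\Lambda$ in the last numerator. One more step recovers both versions.

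**Proposition 3.** *The upper constant in Lemma 1 can be replaced with*
$$U(\Lambda)=a+ab\Lambda-\frac{\Lambda}{1+b\Lambda}.$$
*Theorem 2 remains true after the corresponding change in (5). The interval $[\lambda_{k+1},\Lambda_{k+1}]$ is then contained in the interval produced by either version of (6) for the same sequence of pairs.*

## 4 Convergence and Complexity Analysis

Under (4), every stored pair has $a_i\le\overline h/\eta$ and $L_i\le L_g+1/\underline h$. At most $p$ updates are applied, so Theorem 2 gives deterministic constants with
$$0\prec\lambda_*I\preceq H_k\preceq\Lambda_*I\qquad\text{for all }k, \tag{7}$$
whichever pairs are discarded.

The sampling model is the one that Lotfi et al. take from Wang et al. (2017), with a constant batch size.

**Assumption 3.** The batches $\xi_k$ are independent draws from one distribution. There is $\sigma>0$ such that, almost surely for each $k$,
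$$\mathbb E_k\,g(x_k,\xi_k)=\nabla f(x_k),\qquad \mathbb E_k\|g(x_k,\xi_k)-\nabla f(x_k)\|^2\le\sigma^2 .$$

**Theorem 4.** *Let Assumptions 1–3 hold. Run VARCHEN indefinitely with deterministic step sizes $\alpha_k>0$ such that $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then*
$$\sup_k\mathbb E f(x_k)<\infty,\qquad S:=\sum_k\alpha_k\,\mathbb E\|\nabla f(x_k)\|^2<\infty,$$
*and $\|\nabla f(x_k)\|\to0$ with probability 1.*

This contains the convergence theorem of Lotfi et al. They take $\alpha_k=c/(k+1)$ with $c\le\underline h/(L\overline h)$, and they pass from the lower limit to the limit by assuming that $\mathbb E_k\|g(x_k,\xi_k)\|^2$ is bounded. Their complexity theorem is the case $c=\underline h/(L\overline h^2)$ of the next result.

**Theorem 5.** *In the setting of Theorem 4, let $\alpha_k=ck^{-\beta}$ for $k\ge1$, where $c>0$ and $\beta\in(\frac12,1)$. For every $\epsilon>0$ and every positive integer $T\ge(S/(c\epsilon))^{1/(1-\beta)}$,*
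$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|^2\le\epsilon .$$
*Hence $\mathcal O(\epsilon^{-1/(1-\beta)})$ iterations suffice.*

## 5 Conclusion

The BFGS update moves a test vector by a distance that is controlled by the term it adds to the quadratic form. This fact bounds both ends of the spectrum, and a trace sharpens the upper bound to the one used in VARCHEN. Convergence then follows from two telescoping sums, one for the objective and one for a function of the gradient norm.

## Appendix A. Proofs

**Proof of Lemma 1.** For a unit vector $u$, put $t=\sqrt\rho\,|s^\top u|$ and $z=V^\top u=u-\rho(s^\top u)y$. Then
$$u^\top H^+u=z^\top Hz+t^2,\qquad \|u-z\|\le\sqrt b\,t,\qquad t^2\le a .$$
One direction of the triangle inequality gives $\|z\|\le1+\sqrt{ab}$, and hence the upper bound. The other direction, followed by Cauchy–Schwarz, gives the lower bound:
$$1\le\big(\|z\|+\sqrt b\,t\big)^2\le\big(\lambda^{-1}+b\big)\big(\lambda\|z\|^2+t^2\big)\le\big(\lambda^{-1}+b\big)\,u^\top H^+u.\qquad\blacksquare$$

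**Proof of Theorem 2.** By (2) and Assumption 2,
$$s_i^\top\hat y_i\ge\|s_i\|^2/a_i,\qquad \|\hat y_i\|\le\|y_i\|+\|B^0_{i+1}s_i\|\le L_i\|s_i\| .$$
Thus $(s_i,\hat y_i)$ satisfies the hypotheses of Lemma 1 with $a=a_i$ and $b=b_i$. Apply the lemma once for each pair. $\blacksquare$

**Proof of Proposition 3.** Cauchy–Schwarz gives $ab\ge1$. If $n=1$, then $V=0$ and $H^+\le a\le U(\Lambda)$.

Let $n\ge2$, and let $A=\Lambda VV^\top+\rho ss^\top\succeq H^+$ be the update of $\Lambda I$. Given a unit vector $u$, complete it to an orthonormal basis $u,v$ of a plane containing $s$. Any unit vector $e$ orthogonal to that plane has $s^\top e=0$ and $V^\top e=e$, so $e^\top Ae=\Lambda$. Since $\operatorname{tr}(VV^\top)=n-2+\rho^2\|s\|^2\|y\|^2$,
$$u^\top Au+v^\top Av=\operatorname{tr}A-(n-2)\Lambda\le a+ab\Lambda .$$
The lower bound of Lemma 1, applied to $\Lambda I$, gives $v^\top Av\ge\Lambda/(1+b\Lambda)$. Therefore $u^\top H^+u\le u^\top Au\le U(\Lambda)$. The proof of Theorem 2 applies unchanged with this bound.

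It remains to compare with (6). For $0<\lambda\le\Lambda$, either version of (6) returns an interval containing $[\lambda/(1+b\lambda),\,U(\Lambda)]$, where $a=a_i$ and $b=b_i$. Both endpoints increase with their arguments, since $U'(\Lambda)=ab-(1+b\Lambda)^{-2}>0$. The inclusion follows by induction on the updates. $\blacksquare$

**Proof of Theorem 4.** Write $G_k=\|\nabla f(x_k)\|$ and $\tau=2\sigma$. The point $\tilde x_k$ is one of $x_0,\dots,x_k$, and the batches are independent with a common distribution. So the two moment conditions of Assumption 3 also hold for $g(\tilde x_k,\xi_k)$. Hence $\tilde g_k-\nabla f(x_k)$ is the difference of two conditionally centered errors, and its conditional second moment is at most $\tau^2$. By (3) and (7),
$$\mathbb E_k\big[\nabla f(x_k)^\top s_k\big]\le-\lambda_*\alpha_kG_k^2,\qquad \mathbb E_k\|s_k\|^2\le\Lambda_*^2\alpha_k^2\,(G_k^2+\tau^2). \tag{8}$$
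Assumption 1 gives
$$f(x_{k+1})\le f(x_k)+\nabla f(x_k)^\top s_k+\tfrac L2\|s_k\|^2,\qquad G_{k+1}\le G_k+L\|s_k\|. \tag{9}$$
By induction, $G_k^2$, $\|s_k\|^2$ and $f(x_k)$ are integrable.

For all large $k$ we have $L\Lambda_*^2\alpha_k\le\lambda_*$, and then (8) and (9) yield
$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\tfrac12\lambda_*\alpha_k\,\mathbb EG_k^2+\tfrac12L\Lambda_*^2\tau^2\alpha_k^2 .$$
Summing, and using that $f$ is bounded below, gives $\sup_k\mathbb Ef(x_k)<\infty$ and $S<\infty$. By (8), also $\sum_k\mathbb E\|s_k\|^2<\infty$.

Now let $\varphi(r)=r^3/(r+\tau)$ for $r\ge0$. This function is strictly increasing, and
$$0\le\varphi(r)\le r^2,\qquad \varphi'(r)=\frac{r^2(2r+3\tau)}{(r+\tau)^2}\le\frac{3r^2}{r+\tau},\qquad \varphi''(r)=2-\frac{2\tau^3}{(r+\tau)^3}\le2 .$$
By (9) and Taylor's theorem,
$$\varphi(G_{k+1})\le\varphi(G_k)+D_k,\qquad D_k:=L\varphi'(G_k)\|s_k\|+L^2\|s_k\|^2\ge0. \tag{10}$$
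From (8) we have $\mathbb E_k\|s_k\|\le\Lambda_*\alpha_k(G_k+\tau)$. The factor $G_k+\tau$ cancels the denominator in the bound on $\varphi'$, so
$$\sum_k\mathbb ED_k\le3L\Lambda_*S+L^2\sum_k\mathbb E\|s_k\|^2<\infty .$$
Summing (10) from any index $j$ and taking expectations gives
$$\mathbb E\Big[\limsup_{k\to\infty}\varphi(G_k)\Big]\le\mathbb EG_j^2+\sum_{k\ge j}\mathbb ED_k .$$
The last sum tends to zero as $j\to\infty$. Moreover, $\liminf_j\mathbb EG_j^2=0$, because $S<\infty$ and $\sum\alpha_j=\infty$. The left side is therefore zero, and $G_k\to0$ almost surely. $\blacksquare$

**Proof of Theorem 5.** Since $\alpha_k\ge\alpha_T$ for $1\le k\le T$,
$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|^2\le\frac{S}{T\alpha_T}=\frac Sc\,T^{\beta-1}\le\epsilon.\qquad\blacksquare$$
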